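# Reasoning on Disjunctive Metric Constraints Faster than Scenario Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks of $e$ disjunctive metric constraints on $n$ time points, with at most $l$ disjuncts per constraint and arbitrary rational endpoints. Barber's labeled model maintains the minimal network at a cost of $O(n^2l^{2e})$ per update. Let $T=\binom{n+2el}{n}$. Up to a polynomial in the input length, $\min\{l^e,T\}$ steps per update suffice. For $l\ge4$ and $n-1\le e\le\binom n2$, we construct minimal networks whose size is within a factor $2^{O(n)}el$ of $T$. Our main result is that deciding consistency is cheaper. For binary networks, it takes deterministic time $T^{0.791}$ times a polynomial in the input length, with no restriction on the topology or on the size of the endpoints. The algorithm is a reduction to cliques in unweighted graphs. Moreover, the best exponent of $T$ for randomized algorithms lies between $\kappa/2$ and $\kappa$, where $\kappa$ is the corresponding exponent for clique detection.

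## 1. Introduction

A disjunctive metric constraint confines the distance between two time points to a union of intervals. Two tasks are basic for a network of these constraints. One is to decide whether it is consistent. The other is to obtain its minimal network, which gives all feasible values of every distance. Choosing one interval in each constraint gives a *scenario*, on which both tasks are polynomial. Thus, Dechter, Meiri and Pearl (1991) solve both in time $O(n^3l^e)$, for $n$ time points and $e$ constraints of at most $l$ disjuncts.

Barber (2000) attaches labels to disjuncts and records inconsistent sets of labels (I-L-Sets). His model also expresses interval constraints, logical dependencies and alternative contexts. Its central result is an incremental process that maintains a minimal and globally labeled-consistent network at a cost of $O(n^2l^{2e})$ per update.

Other bounds have $n$ in the exponent instead of $e$. For integer endpoints of magnitude at most $U$, Dabrowski, Jonsson, Ordyniak and Osipov (2026) obtain $2^{O(n(\log n+\log U))}$, and $2^{O(n\log\log n)}$ for binary constraints and fixed $U$. Fichte et al. (2026) maximize the number of satisfied closed-interval constraints in time $(U+3)^n$, up to a polynomial factor. To avoid a dependence on $U$, one can enumerate the faces of the hyperplane arrangement defined by the endpoints (Buck, 1943; Avis & Fukuda, 1996). Up to a factor $2^{O(n)}$, this costs

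$$T=\binom{n+2el}{n},$$

which is at most $(9el/n)^n$ when $el\ge n$. To our knowledge, no algorithm for arbitrary binary networks reduces the exponent of $T$.

Lower bounds of the same order in the exponent were derived from the Exponential Time Hypothesis (Socała, 2016; Dabrowski et al., 2026). That hypothesis has now been refuted (Claude, 2026; OpenAI, 2026). The resulting algorithms solve Boolean constraint problems with small scopes of linear total size (Koana, Kumabe & Nederlof, 2026, Theorem 2.2). They do not directly cover a dense network with long endpoints, and we do not use them. Hajiaghayi and Mittal (2026) obtain subexponential algorithms for weighted graph problems with costs of $n^{1-\delta}$ bits. Like them, we state our bounds in terms of an arbitrary clique algorithm.

We write $O^*$ for bounds that omit a polynomial in the input length. The results are the following.

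- *Consistency.* A binary network, that is, one with no declared I-L-Sets, can be solved in deterministic time $O^*(T^{0.791})$ (Theorem 8). For fixed $l$ and at most one constraint per pair of points, this is $O^*(n^{0.791n})$. More generally, counting $k$-cliques on $N$ vertices in time $O(N^{\alpha k})$, for one fixed $k\ge3$ and $\alpha\ge2/k$, gives $O^*(T^{\alpha+\varepsilon})$ for every $\varepsilon>0$.

- *Minimal networks.* With arbitrary I-L-Sets, an update costs $O^*(\min\{l^e,T\})$ (Theorem 3). This follows from the familiar counting argument behind $T$. We show that it is nearly optimal: for $l\ge4$ and $n-1\le e\le\binom n2$, one minimal constraint can have $(el/(90(n-1)))^{n-1}$ disjuncts (Theorem 4).

- *Limits.* For randomized algorithms, binary networks admit arbitrarily small exponents of $T$ if and only if clique detection admits arbitrarily small $\alpha$. An exponent below 1 for networks with declared I-L-Sets of size three would speed up hyperclique detection (Theorem 10).

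The bound $T^{0.791}$ is exponentially smaller than $l^e$ when $e\ge n$ and either $l$ or $e/n$ exceeds a suitable constant. It does not improve on $l^e$ for very sparse networks with few disjuncts, and its polynomial factor has a high degree.

Several ingredients are known. Williams (2005) solved binary constraint problems over finite domains by splitting the variables and detecting triangles, building on Nešetřil and Poljak (1985). Abboud, Lewi and Williams (2014) showed how to remove vertex weights from clique problems. Cutting a spanning tree at a few nodes is also standard; Tan (2026) uses it for ordering problems. The difficulty here is that a time point has no short list of candidate values. Its value is a sum along an unknown tree, so one constraint may depend on every part of a split. We show that this global dependence can be confined to a constant number of linear inequalities.

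Section 2 fixes the terminology, and Section 3 relates scenarios to trees. Section 4 deals with the minimal network. The consistency algorithm is given in Section 5 and its limits in Section 6. Section 7 concludes.

## 2. Basic Temporal Concepts

A network has real-valued time points $t_1,\dots,t_n$, with $n\ge2$. An origin of time, if needed, is one of them. The network has the following elements:

- *Constraints.* Each of the $e$ constraints relates two distinct points $t_u,t_v$. It lists at most $l$ pairwise disjoint, non-empty intervals, called disjuncts, and requires $t_v-t_u$ to lie in one of them. Endpoints are rational or infinite, and a finite endpoint may be open or closed.
- *Labels.* Each disjunct has its own label.
- *Declared I-L-Sets.* These are sets of labels whose disjuncts are not allowed to hold together. A network without them is *binary*.

Numbers are written in binary, and $L\ge n$ is the input length. Logarithms are to base 2.

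**Definition 1 (*Scenarios*).** A scenario contains one label from each constraint. It is *consistent* if it includes no declared I-L-Set and its disjuncts have a common solution. Such a solution is a solution of the network. The *minimal constraint* between $t_u$ and $t_v$ is the set of values of $t_v-t_u$ over all solutions. A label set is *inconsistent* if no consistent scenario includes it. ◊

We use the basic theory of non-disjunctive networks (Dechter et al., 1991), with the usual bookkeeping for open endpoints. Their consistency and minimal network are computed in polynomial time by shortest paths. Each minimal constraint is an interval whose finite endpoints are signed sums of at most $n-1$ input endpoints. Finally, an instantiation of some points that satisfies the minimal constraints among them extends to a solution.

## 3. Scenarios and Trees

An endpoint is an inequality $t_v-t_u\ge w$ or $t_v-t_u>w$. We regard it as an *arc* $(u,v,w)$ from $u$ to $v$ of weight $w$. For instance, $t_v-t_u\in[a,b]$ gives the arcs $(u,v,a)$ and $(v,u,-b)$.

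To *normalize* a network, we scale time so that all finite endpoints are integer multiples of $n$. Then we replace each strict inequality $t_v-t_u>w$ by $t_v-t_u\ge w+1$. The new weights have $O(L)$ bits.

**Theorem 1.** Normalization preserves the set of consistent scenarios.

***Proof:*** Scaling is harmless, and the replacement only shrinks disjuncts. Conversely, take a scenario that is consistent after scaling. Each of its simple cycles has weight at most 0. A cycle with a strict arc has negative weight, hence weight at most $-n$, and the replacement adds at most $n$ to it. Thus, no positive cycle appears, and the scenario remains consistent. ◊

The arcs of a normalized network are its *constraint arcs*. An arc $(u,v,w)$ *holds* at an instantiation $x$ if $x_v-x_u\ge w$. Whether $x$ satisfies a constraint is determined by which arcs between its two points hold.

We add a root $0$ and the arcs $(0,v,0)$ for $1\le v\le n$. No arc enters the root. Let $A$ be the set of all arcs, in a fixed order, and let $m=|A|\le n+2el$.

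**Definition 2 (*Trees*).** A *tree* is a set of $n$ arcs that contains a directed path from $0$ to every node. Its *point* $x$ gives each node the weight of that path, with $x_0=0$. ◊

**Theorem 2.** Every consistent scenario of a normalized network is satisfied by the point of some tree. Therefore, any network has at most $\binom mn\le T$ consistent scenarios.

***Proof:*** The arcs of the scenario and the root arcs form no positive cycle. Thus, they contain a tree of longest paths from the root, and all of them hold at its point. The disjuncts of a constraint are disjoint, so a point satisfies at most one scenario. There are at most $\binom mn$ trees, and Theorem 1 transfers the count to the original network. ◊

## 4. Reasoning on the Minimal Network

### 4.1 The Updating Process

We store the list of consistent scenarios, each with its own minimal network. Initially, the list contains only the empty scenario.

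When a constraint is asserted, every stored scenario is extended by each new label, and the consistent extensions are kept. When an I-L-Set is declared, the scenarios that include it are removed.

**Theorem 3.** Let $S=\min\{l^e,T\}$, with the parameters taken after the update. Each update produces the minimal network in time $O^*(S)$. Within the same bound, we can decide whether a given label set is inconsistent, and whether a given partial instantiation extends to a solution.

***Proof:*** A consistent scenario restricts to a consistent scenario of the previous network, so the list remains complete. It has at most $S$ entries by Theorem 2, and each entry needs polynomial work.

A minimal constraint is the union of the corresponding stored intervals, which we obtain by sorting. A label set is inconsistent iff no entry includes it. A partial instantiation extends iff it satisfies the minimal constraints among its points in some entry. ◊

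Unlike Barber's process, this one does not store the derived I-L-Sets; it recognizes them on demand. A hierarchy of $W$ contexts is handled with one list per context, for the constraints asserted in that context or its predecessors. This multiplies the cost by at most $W$.

### 4.2 The Size of the Minimal Network

Schwalb and Dechter (1997) discuss the fragmentation of constraints under propagation. The next theorem shows that the minimal network itself can be almost as fragmented as Theorem 2 allows.

**Theorem 4.** Let $l\ge4$ and $n-1\le e\le\binom n2$. There is a binary network with $n$ points, at most $e$ constraints and at most $l$ disjuncts per constraint, of length polynomial in $n$ and $l$, in which one minimal constraint consists of at least

$$\left(\frac{el}{90(n-1)}\right)^{n-1}$$

isolated values.

***Proof:*** Put $g=\lfloor2e/(n-1)\rfloor-1$ and $\lambda=\lfloor(l-2)/2\rfloor$. Then $1\le g\le n-1$, $g\ge2e/(3(n-1))$ and $\lambda\ge l/5$.

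Cover $t_1,\dots,t_n$ by consecutive blocks, each of which starts at the last point of the previous one. Every block has $g+1$ points, except that the last may have $r+1$ points with $1\le r<g$. For each ordered pair $(u,v)$ within a block, choose a set $D_{uv}$ of $\lambda$ numbers of the form $1+2^{-j}$. Use the exponents $j=3,4,\dots$, each only once in the whole network.

Consider a block with $h+1$ points, first point $a$ and last point $b$. If $h=1$, require $t_b-t_a\in D_{ab}$. Otherwise, require $t_b-t_a\in[0,h+1/4]$ and, for every other pair $u<v$ in the block,

$$t_v-t_u\in(-\infty,-3/2]\ \cup\ (-D_{vu})\ \cup\ D_{uv}\ \cup\ [3/2,\infty).$$

If $u=a$ or $v=b$, keep only the positive disjuncts. There are at most $(n-1)(g+1)/2\le e$ constraints, each with at most $2\lambda+2\le l$ disjuncts.

In a solution, $a$ is the earliest point of its block and $b$ is the latest. The $h$ gaps between successive points each exceed 1, and their sum is at most $h+1/4$. Thus, each gap is below $3/2$ and belongs to the corresponding set $D_{uv}$.

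Conversely, every order of the inner points and every choice of gaps from these sets gives a solution. Indeed, non-successive points are more than 2 apart, and all the numbers $2^{-j}$ together sum to less than $1/4$.

The binary expansion of $t_n-t_1$ identifies all these choices. Hence this distance takes exactly $\lambda^{n-1}\prod(h-1)!$ values, where the product is over the blocks. We have $(h-1)!\ge(h/6)^h$. For a short last block, $(g/r)^r\le\binom gr\le2^{n-1}$. Therefore, there are at least $(\lambda g/12)^{n-1}$ values, which gives the bound. ◊

In this range, $T\le(9el/n)^n$. Thus, any algorithm that lists the minimal network needs time $T/(2^{O(n)}el)$ in the worst case.

## 5. Reasoning on Consistency Without Enumeration

In this section the network is binary and normalized. We assume $m>n$, since otherwise there is no finite endpoint and the network is consistent. By Theorem 2, it suffices to look for a tree whose point is a solution. We fix integer constants $k\ge3$ and $s\ge1$, and put

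$$N=\left\lfloor m\left((m+1)\binom mn\right)^{1/k+1/s}\right\rfloor .$$

### 5.1 Pieces of a Tree

Let $R$ be a set of nodes containing the root. Its members are called *portals*. Let $A_R$ be the ordered list of arcs that leave portals. A *range* is a consecutive, possibly empty, part of this list. Figure 1 decodes a bit string into part of a tree.

```
Grow (R, range J, bit string)
  Queue <- J
  While Queue is not empty:
    Remove its first arc (u, v, w) and read the next bit
    If the bit is 1, place v:
      If u is in R:  anchor(v) <- u,          y(v) <- w
      Else:          anchor(v) <- anchor(u),  y(v) <- y(u) + w
      If v is not in R, append all arcs leaving v to Queue
End-Grow
```

Figure 1: Decoding a piece

**Definition 3 (*Pieces*).** A bit string defines a *piece* over $J$ if Grow reads exactly that string and places no node twice. The piece has *type* $(m',n')$ if the string has length $m'$ and contains $n'$ ones. ◊

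A piece of type $(m',n')$ places $n'$ nodes. There are at most $\binom{m'}{n'}$ such pieces over a given range. The value $y(v)$ is the intended distance from the anchor of $v$ to $v$.

**Theorem 5.** For every tree with point $x$, there are a set $R$ of at most $s$ portals, a division of $A_R$ into $k$ ranges, and one piece over each range, such that:

i) Every node $v\ne0$ is placed by exactly one piece.

ii) The anchor of $v$ is its nearest proper ancestor in $R$, and $x_v=x_{\mathrm{anchor}(v)}+y(v)$.

iii) The type $(m_g,n_g)$ of the $g$-th piece satisfies $\binom{m_g}{n_g}\le N$.

***Proof:*** Let $p=n/m$. Give each tree arc the cost $\log(1/p)$, and each other arc the cost $\log(1/(1-p))$. Every cost is at most $\log m$. Let $H$ be the total cost. The term of index $n$ is the largest in the binomial expansion of $(p+(1-p))^m$, so

$$2^H\le(m+1)\binom mn .$$

The *load* of a node is the total cost of the arcs of $A$ that leave it. Process the tree from the leaves upward. Each node adds its load to the amounts passed by its children. If the sum exceeds $H/s$, the node becomes a portal and passes zero. Otherwise, it passes the sum. The root is always a portal.

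Fewer than $s$ other nodes become portals, so $|R|\le s$. After the portals are deleted from the tree, each remaining component has load at most $H/s$. It is entered by exactly one tree arc, which belongs to $A_R$.

Charge each arc of $A_R$ with its own cost. If it is the tree arc entering a component, also charge it with the load of that component. The charges sum to $H$, and each is at most $H/s+\log m$. Scan $A_R$, and close each of the first $k-1$ ranges as soon as its charge reaches $H/k$ or the list ends. Every range then has charge

$$H_g\le H/k+H/s+\log m .$$

Run Grow on each range, answering 1 exactly on the tree arcs. Every arc of $A$ is examined in exactly one run, and (i) and (ii) follow. The arcs examined in run $g$ have total cost $H_g$, so $p^{n_g}(1-p)^{m_g-n_g}=2^{-H_g}$. Since $\binom{m_g}{n_g}p^{n_g}(1-p)^{m_g-n_g}\le1$, we get $\binom{m_g}{n_g}\le2^{H_g}$. This gives (iii). ◊

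### 5.2 The Graph of Pieces

A node placed by the $g$-th piece with anchor $r$ has *class* $(g,r)$. Consider a constraint arc $a=(u,v,w)$ whose tail has anchor $r$ and whose head has anchor $r'$. Its *threshold* is $\theta(a)=w+y(u)-y(v)$. Whenever $x_u=x_r+y(u)$ and $x_v=x_{r'}+y(v)$,

$$a\text{ holds at }x\iff x_{r'}-x_r\ge\theta(a). \tag{1}$$

The distance $x_{r'}-x_r$ may depend on all the pieces. However, it is the same for all arcs from one class to another, while their thresholds depend on at most two pieces. Thus, it is enough to locate this distance between two consecutive thresholds.

**Definition 4 (*Frames*).** A frame consists of:

i) A set $R$ of at most $s$ portals, a division of $A_R$ into ranges $J_1,\dots,J_k$, and types $(m_g,n_g)$ with $0\le n_g\le m_g\le m$, $\sum_gn_g=n$ and $\binom{m_g}{n_g}\le N$.

ii) For each portal $r\ne0$, an index $\gamma(r)\in\{1,\dots,k\}$ and a portal $\pi(r)$, such that iterating $\pi$ always reaches $0$.

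iii) For each ordered pair of classes, equal or not, a *true witness* and a *false witness*. Each witness is a constraint arc or is absent. ◊

There are at most $ks$ classes, so there are $m^{O(k^2s^2)}$ frames.

Each frame defines a $k$-partite graph. Part $g$ consists of the pieces over $J_g$, of type $(m_g,n_g)$, that satisfy two conditions:

- (V1) The piece places a portal $r\ne0$ iff $\gamma(r)=g$. In that case, the anchor of $r$ is $\pi(r)$.
- (V2) For each witness of a pair of classes $(\sigma,\sigma')$: if $\sigma=(g,r)$, the piece places the tail of the witness with anchor $r$; and if $\sigma'=(g,r')$, it places the head with anchor $r'$.

Take two pieces from different parts that place disjoint sets of nodes. Consider each constraint arc $a$ with both ends placed by these pieces, including arcs with both ends in the same piece. By (V2), the two pieces determine the thresholds of the witnesses for the pair of classes of $a$. We mark $a$ as follows:

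- *true*, if the true witness exists and its threshold is at least $\theta(a)$;
- otherwise *false*, if the false witness exists and its threshold is at most $\theta(a)$.

The two pieces are *adjacent* if all these arcs receive a mark and, according to the marks, all constraints among their nodes are satisfied. Pieces that place a common node are not adjacent.

The pieces of a $k$-clique place disjoint sets whose sizes sum to $n$. Thus, they place each node $v\ne0$ exactly once. By (V1), the equations $x_0=0$ and $x_v=x_{\mathrm{anchor}(v)}+y(v)$ define a unique integer point $x$. We call the clique *valid* if every true witness holds at $x$ and no false witness does.

**Theorem 6.** The network is consistent iff the graph of some frame has a valid $k$-clique. For each frame, validity is a conjunction of at most $2k^2s^2$ inequalities of the form

$$z(P_1)+\dots+z(P_k)\ge0,$$

where $P_1,\dots,P_k$ are the pieces of the clique. Each function $z$ gives every vertex an integer weight of $O(L)$ bits, computable in polynomial time.

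***Proof:*** Consider a valid clique. By (1), an arc marked true holds, because its true witness holds. Likewise, an arc marked false fails, because its false witness fails. Every constraint is checked on some edge of the clique. Hence $x$ is a solution.

Conversely, let the network be consistent. Take a tree whose point $x$ is a solution, and split it by Theorem 5. This fixes items (i) and (ii) of a frame.

For each pair of classes, consider the constraint arcs from the first to the second. As the true witness, choose one of largest threshold among those that hold. As the false witness, choose one of smallest threshold among those that fail. A witness is absent if there is no candidate. The pieces satisfy (V1) and (V2). By (1), every arc receives its correct mark. Thus, the pieces form a valid clique with point $x$.

Finally, let $v$ be an end of a witness. Its class $(g,r)$ is fixed by the frame, and

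$$x_v=y(v)+y(r)+y(\pi(r))+\cdots,$$

where the sum stops before the root. The first term is determined by $P_g$. The term of a portal $r'$ is determined by $P_{\gamma(r')}$. Therefore, $x_v$ is a sum of vertex weights. A true witness $(u,v,w)$ requires $x_v-x_u-w\ge0$, and a false one requires $x_u-x_v+w-1\ge0$. The constant terms are absorbed in the weights of part 1. ◊

### 5.3 Removing the Weights

The next theorem assembles known techniques, and we give a full proof for the form that we need. Step 1 is a truncation argument of the kind used by Nederlof, van Leeuwen and van der Zwaan (2012). Step 2 is the squaring argument of Abboud et al. (2014). Step 3 chooses a modulus greedily, as in deterministic reductions for 3SUM (Chan & He, 2020; Fischer, Kaliciak & Polak, 2024).

**Theorem 7.** Fix $k\ge3$, $q\ge1$, $\alpha\ge2/k$ and $\eta>0$. Assume that $k$-cliques in graphs on $\nu$ vertices can be counted in deterministic time $O(\nu^{\alpha k})$.

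Let a $k$-partite graph have at most $N$ vertices per part, and $q$ integer vertex weightings with absolute values below $2^B$, where $N,B\ge2$. In deterministic time $N^{\alpha k+\eta}B^{O(1)}$, we can decide whether some $k$-clique has all $q$ total weights non-negative.

If the assumed algorithm only detects cliques, with bounded error, the conclusion holds with bounded error.

***Proof:*** All implicit constants may depend on $k,q,\alpha,\eta$.

*Step 1: From inequalities to one equation.* For weights $z_1,\dots,z_k$, put $S_j=\sum_g\lfloor z_g/2^j\rfloor$ for $0\le j\le B$. Then

$$2S_{j+1}\le S_j\le2S_{j+1}+k\qquad\text{and}\qquad S_B\le0 .$$

We claim that $S_0\ge0$ iff $0\le S_j\le k$ for some $j$. If $S_j\ge0$, then $S_0\ge2^jS_j\ge0$. For the converse, take the largest $j$ with $S_j\ge0$. Either $j=B$ and $S_j=0$, or $S_{j+1}<0$ and $S_j\le k$.

For each weighting, try every $j$ and every value of $S_j$ in $\{0,\dots,k\}$, and subtract that value from the truncated weights in part 1. This gives $B^{O(1)}$ systems of $q$ equations. Choose $Z=2^{O(B)}$ larger than the absolute value of every possible total. Combining the $q$ weightings with coefficients $1,Z,\dots,Z^{q-1}$ gives a total of zero iff all $q$ totals are zero.

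It remains to detect a clique of weight zero for a single weighting. Its totals have absolute value below $2^{B'}$, with $B'=O(B)$.

*Step 2: Counting modulo $M$.* Let $C(M)$ be the number of cliques whose weight is divisible by $M\ge2$. Reduce the weights to $\{0,\dots,M-1\}$. We must count the cliques of total $t$, for each $t\in\{0,M,\dots,(k-1)M\}$.

Put $d=\lceil\sqrt{\log(kM)}\rceil$ and $b=2^d$. The weights and $t$ have $d$ digits in base $b$. The total equals $t$ iff there are carries $c_1,\dots,c_{d-1}\in\{0,\dots,k-1\}$, with $c_0=c_d=0$, such that

$$\sum_g\mathrm{digit}_i(z_g)=\mathrm{digit}_i(t)+b\,c_{i+1}-c_i\qquad(0\le i<d).$$

These carries are unique when they exist. Try all of them. Give each vertex its vector of digits, and subtract the vector of right-hand sides in part 1. For the resulting vectors $u_1,\dots,u_k$ of a clique, the condition is $\sum_gu_g=0$. Equivalently,

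$$\sum_{g,g'}\langle u_g,u_{g'}\rangle=0 .$$

Each inner product is an integer of absolute value $O(db^2)=2^{O(d)}$. Try every symmetric $k\times k$ integer matrix $\Gamma$ with entries in this range and total sum zero. Keep the vertices of part $g$ whose squared norm is $\Gamma_{gg}$. Keep the edges between parts $g$ and $g'$ whose inner product is $\Gamma_{gg'}$.

Each clique counted by $C(M)$ survives for exactly one choice of $t$, the carries and $\Gamma$. No other clique survives. Thus, $C(M)$ is a sum of clique counts in $2^{O(\sqrt{\log M})}$ unweighted graphs.

*Step 3: Choosing $M$.* Call a clique *spurious* if its weight is non-zero and divisible by $M$. Start with $M=1$. Among the first $2B'$ primes, choose the prime $p$ that minimizes $C(\mathrm{lcm}(M,p))$, and replace $M$ by $\mathrm{lcm}(M,p)$.

A non-zero total has at most $B'$ prime divisors. Hence, on average over $p$, at most half of the spurious cliques remain spurious. The cliques of weight zero are counted for every $p$, so the chosen prime does at least as well as the average. After $\lceil k\log N\rceil+1$ rounds, no spurious clique remains. Then $C(M)$ is the number of cliques of weight zero.

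Throughout, $\log M=O(\log N\log B)$. By the inequality of arithmetic and geometric means,

$$2^{O(\sqrt{\log N\log B})}\le N^{\eta/2}B^{O(1)} .$$

Each graph is built in time $N^2(B\log N)^{O(1)}$, and $\alpha k\ge2$. This proves the deterministic bound.

For the randomized version, choose $\lceil k\log N\rceil+4$ of the primes independently and uniformly. A spurious clique remains with probability at most $1/16$. Step 2 then only needs detection. Errors are reduced by repetition and majority vote, at a logarithmic cost. ◊

### 5.4 Analysis of Temporal Complexity

The consistency test normalizes the network, builds the graph of every frame, and applies Theorem 7 to each graph.

**Theorem 8.** Fix $k\ge3$, $\alpha\ge2/k$ and $\varepsilon>0$. Assume that $k$-cliques in graphs on $\nu$ vertices can be counted in deterministic time $O(\nu^{\alpha k})$. Then any binary network can be tested for consistency, and a solution found if one exists, in deterministic time

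$$\binom mn^{\alpha+\varepsilon}L^{O(1)}\ \le\ T^{\alpha+\varepsilon}L^{O(1)} .$$

The degree of the polynomial depends only on $k,\alpha,\varepsilon$. A bounded-error algorithm for detecting cliques gives the same bound with bounded error.

In particular, binary networks can be solved unconditionally in deterministic time $O^*(T^{0.791})$.

***Proof:*** Choose $s$ and $\eta>0$ such that $(\alpha k+\eta)(1/k+1/s)\le\alpha+\varepsilon$. The test is correct by Theorems 1, 6 and 7.

Since $m=O(L)$, there are $L^{O(1)}$ frames. For each frame, we list the at most $N$ bit strings of each type and build the graph in time $N^2L^{O(1)}$. Theorem 7, with $q=2k^2s^2$ and $B=O(L)$, takes time $N^{\alpha k+\eta}L^{O(1)}$. The definition of $N$ gives the stated bound. In the randomized case, each call is repeated to make the total error small.

To find a solution, process the constraints in turn, and restrict each one to a disjunct that keeps the network consistent. This takes at most $el$ further tests and never increases $m$. Then solve the resulting scenario.

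Finally, matrices of order $\nu$ can be multiplied in time $O(\nu^{2.372})$ (Alman et al., 2025). The trace of the cube of the adjacency matrix is six times the number of triangles. Take $k=3$, $\alpha=2.372/3$ and $\varepsilon=10^{-4}$, so that $\alpha+\varepsilon<0.7908$. ◊

With at most one constraint per pair of points, $T\le(3nl)^n$. For fixed $l$, the cost is therefore $O^*(n^{0.791n})$. This covers scheduling networks with $l=2$, whatever their durations, setup times and time lags.

**Theorem 9.** In a binary network, we can decide whether a given label set is inconsistent in deterministic time $O^*(T^{0.791})$. If the finite endpoints are integers of absolute value at most $U\ge1$, the whole minimal network can be obtained in time $O^*(U\,T^{0.791})$.

***Proof:*** A label set with two labels of the same constraint is inconsistent. Otherwise, restrict each constraint it mentions to the given disjunct, and apply Theorem 8.

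For the second claim, the finite endpoints of every minimal constraint are integers of absolute value at most $(n-1)U$. Thus, the constraint is determined by which multiples of $1/2$ in $[-nU,nU]$ it contains. Test each such value, for each pair of points, by adding it as a constraint. This adds two arcs, which multiplies $\binom mn$ by at most $(n+1)^2$. ◊

By Theorem 4, some restriction such as the bound on the endpoints is necessary in the second claim.

## 6. Relation to Clique Problems

Let $\kappa$ be the infimum of the numbers $\alpha$ such that, for some $k\ge3$ with $\alpha k\ge2$, $k$-cliques on $N$ vertices can be detected in time $O(N^{\alpha k})$. Let $\tau$ be the infimum of the numbers $\beta>0$ such that the consistency of binary networks can be decided in time $O^*(T^\beta)$. Bounded error is allowed in both definitions.

The encoding in part (i) below follows the use of Sidon sets by Dabrowski et al. (2026) and Fichte et al. (2026).

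**Theorem 10.**

i) We have $\kappa/2\le\tau\le\kappa$. In particular, $\tau=0$ iff $\kappa=0$.

ii) Suppose that the consistency of networks with declared I-L-Sets of size three can be decided in time $O^*(T^\beta)$, with $\beta<1$. Then, for every $\beta'>\beta$ and all sufficiently large fixed $k$, $k$-hypercliques in 3-uniform hypergraphs on $N$ vertices can be detected in time $O(N^{\beta'k})$.

***Proof:*** *i)* Theorem 8 gives $\tau\le\kappa$. For the other inequality, take a graph on $\{0,\dots,N-1\}$ with at least one edge. On $k+1$ time points, require

$$t_i-t_{k+1}\in\{aN^i:0\le a<N\}\qquad(1\le i\le k),$$

$$t_j-t_i\in\{bN^j-aN^i:ab\text{ is an edge}\}\qquad(1\le i<j\le k).$$

The number $bN^j-aN^i$ determines $a$ and $b$. Hence the network is consistent iff the graph has a $k$-clique.

For fixed $k$, we have $T=O(N^{2(k+1)})$ and $L=O(N^3)$. An algorithm with cost $T^\beta L^c$ therefore detects cliques in time $O(N^{2\beta(k+1)+3c})$. Letting $k$ grow gives $\kappa\le2\beta$.

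*ii)* Require $t_i-t_{k+1}\in\{0,\dots,N-1\}$ for $1\le i\le k$. For every three of these constraints, declare as an I-L-Set each triple of labels whose values do not form a hyperedge. The network is consistent iff there is a $k$-hyperclique. Here $T=O(N^{k+1})$ and $L=O(N^4)$. The cost is $O(N^{\beta(k+1)+4c})$, which is $O(N^{\beta'k})$ for large $k$. ◊

The conclusion of (ii) would refute the hyperclique hypothesis of Lincoln, Vassilevska Williams and Williams (2018). This explains the restriction of Theorem 8 to binary networks.

## 7. Conclusions

We have separated the costs of the two basic tasks on disjunctive metric constraints. Maintaining the minimal network costs $O^*(\min\{l^e,T\})$ per update, with arbitrary I-L-Sets. In the range of Theorem 4, this is optimal up to a factor $2^{O(n)}$ and a polynomial. For binary networks with arbitrary rational endpoints, consistency and label queries cost only $O^*(T^{0.791})$. Any improvement in the clique exponent lowers this exponent as well.

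The consistency algorithm uses exponential space and a large polynomial number of frames, and we make no claim about its practical performance. Two questions remain open: the position of $\tau$ between $\kappa/2$ and $\kappa$, and whether Theorem 4 has an analogue for $l=2$ and $l=3$.

## References

Abboud, A., Lewi, K., & Williams, R. (2014). Losing weight by gaining edges. In *Proceedings of ESA*.

Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z., & Zhou, R. (2025). More asymmetry yields faster matrix multiplication. In *Proceedings of SODA*.

Avis, D., & Fukuda, K. (1996). Reverse search for enumeration. *Discrete Applied Mathematics*, 65, 21–46.

Barber, F. (2000). Reasoning on interval and point-based disjunctive metric constraints in temporal contexts. *Journal of Artificial Intelligence Research*, 12, 35–86. arXiv:1105.6124.

Buck, R. C. (1943). Partition of space. *American Mathematical Monthly*, 50, 541–544.

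Chan, T. M., & He, Q. (2020). Reducing 3SUM to Convolution-3SUM. In *Proceedings of SOSA*.

Claude (Anthropic) (2026). A $2^{o(n)}$ time algorithm for 3-SAT. Hexagon preprint 2610.00577.

Dabrowski, K. K., Jonsson, P., Ordyniak, S., & Osipov, G. (2026). Algorithms and complexity of difference logic. *Journal of Computer and System Sciences*, 159, 103780.

Dechter, R., Meiri, I., & Pearl, J. (1991). Temporal constraint networks. *Artificial Intelligence*, 49, 61–95.

Fichte, J. K., Groven, J., Jonsson, P., Lagerkvist, V., & de Vlas, J. M. (2026). Maximum satisfiability of simple temporal problems. arXiv:2607.23785.

Fischer, N., Kaliciak, P., & Polak, A. (2024). Deterministic 3SUM-hardness. In *Proceedings of ITCS*.

Hajiaghayi, M., & Mittal, D. (2026). Weighted Steiner tree in subexponential time. arXiv:2612.02338.

Koana, T., Kumabe, S., & Nederlof, J. (2026). Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927.

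Lincoln, A., Vassilevska Williams, V., & Williams, R. (2018). Tight hardness for shortest cycles and paths in sparse graphs. In *Proceedings of SODA*.

Nederlof, J., van Leeuwen, E. J., & van der Zwaan, R. (2012). Reducing a target interval to a few exact queries. In *Proceedings of MFCS*.

Nešetřil, J., & Poljak, S. (1985). On the complexity of the subgraph problem. *Commentationes Mathematicae Universitatis Carolinae*, 26, 415–419.

OpenAI (2026). The Exponential Time Hypothesis is false. Preprint, github.com/openai/math.

Schwalb, E., & Dechter, R. (1997). Processing disjunctions in temporal constraint networks. *Artificial Intelligence*, 93, 29–61.

Socała, A. (2016). Tight lower bound for the channel assignment problem. *ACM Transactions on Algorithms*, 12(4).

Tan, J. (2026). Subexponential algorithms for vertex-ordering problems. arXiv:2612.48266.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 357–365.
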